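# ZaVoQ: Unbiased Voronoi Quantization at Zador's Constant for Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated optimization calls for gradient compressors that are unbiased on every input. DoStoVoQ builds one by cutting the gradient into buckets of dimension $d$, quantizing each bucket with $M$ i.i.d. codewords, and sending a correction scalar. We find the best variance that this architecture allows at high resolution, with its exact constant, for every $d$. Our quantizer, ZaVoQ, removes the bias by moving the input before the nearest-neighbor search, so it sends no correction. Its variance attains Zador's constant at each input, and $\Theta(\log(1/\varepsilon))$ shared random bits are necessary and sufficient to come within a factor $1+\varepsilon$. We also give a formula for the optimal unbiased distortion at every finite $M$, and prove an unbiased version of Zador's theorem. For $d\ge2$, its integrability condition is necessary and sufficient.

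## 1 Introduction

Suppose that $K$ workers minimize $\sum_{k=1}^K f_k(\theta)$ over $\theta\in\mathbb R^D$ by sending compressed gradients to a server. Standard convergence results use the following property.

**A1.** For every $g\in\mathbb R^D$, $\ \mathbb E[\mathrm{Comp}(g)]=g$ and $\mathbb E\|\mathrm{Comp}(g)-g\|^2\le\omega\|g\|^2$.

DoStoVoQ [1] transmits $\|g\|$, splits the normalized gradient into $L=D/d$ buckets, and spends $B=\log_2M+P$ bits on each. The last $P$ bits correct the bias. The main result of [1], its Theorem 4, is A1 with
$$\omega=O(M^{-2/d})+O(2^{-P}).$$

This guarantee loses in three places. Even with the sharper term $O(4^{-P})$ of [1, Proposition 1], it decays only as $2^{-2B/(d+1)}$. The constant in its proof is exponential in $L$ for Gaussian codewords. Finally, independent codewords miss Zador's optimal constant $J_d$, by a factor $6$ for $d=1$ and about $1.98$ for $d=2$.

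We remove all three losses and prove matching lower bounds. Section 2 treats one bucket.

1. **Optimal bias removal.** We identify the best unbiased encoder for any random codebook, and the best unbiased distortion for any source and any $M$ (Theorems 1 and 2).
2. **Zador's constant at every input.** We determine which variance profiles are attainable on a cube, and the order of the number of shared bits needed (Theorem 3).
3. **An unbiased Zador theorem.** For $d\geq2$, either the unbiased distortion is infinite for every $M$, or it obeys Zador's formula with the same constant $J_d$ (Theorem 4).

Section 3 contains our replacement for the main theorem of [1]. It uses $B=\log_2M$ bits per bucket (Theorem 5).

4. **The optimal $\omega$.** Over all bucketed compressors, the optimum is $(J_d\kappa_{d,L}+o(1))\,2^{-2B/d}$, where $\kappa_{d,L}$ is of order $(\ln L)^{2/d}$.
5. **Removing the dimension.** After one block Hadamard transform, the constant becomes $G_d=(2\pi J_d/d)(1+2/d)^{1+d/2}$, uniformly in $D$. No orthogonal preprocessing gives a smaller uniform constant. The upper bound for $d=1$ is the DASHQuant theorem [7], and $G_d<G_1$ for all $d\ge2$.

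## 2 ZaVoQ algorithm

### 2.1 Unbiased compression with a shared seed

An *$M$-point compressor* has codewords $C_1,\dots,C_M\in\mathbb R^d$ that are functions of a shared seed. Their joint law is arbitrary. The encoder chooses an index $I$ from the input $x$, the seed and private coins, and the output is $Q(x)=C_I$. Every fixed-length scheme with $M$ messages has this form, since the decoder's coins can be included in the seed.

Write $v(x)=\mathbb E\|Q(x)-x\|^2$ and $f_{\mathcal C}(y)=\mathrm{dist}(y,\mathcal C)^2$. For a probability measure $\mu$, set
$$V_M(\mu)=\inf_{|\mathcal C|\le M}\int f_{\mathcal C}\,d\mu,\qquad U_M(\mu)=\inf_Q\int v\,d\mu ,$$
where $Q$ ranges over $M$-point compressors that are unbiased at $\mu$-almost every $x$. Conditioning on the seed gives $U_M\ge V_M$. Below, $q$ is the density of the absolutely continuous part of $\mu$, and $A$ denotes positive constants depending only on $d$.

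**Zador's theorem** ([8, Theorem 6.2]). *Let $J_d=\inf_n n^{2/d}V_n(\mathrm{Unif}[0,1]^d)\in(0,d/12]$. If $\mu$ has a finite moment of some order greater than $2$, then*
$$\lim_{M\to\infty}M^{2/d}V_M(\mu)=J_d\|q\|_{d/(d+2)} .\tag{1}$$

For arbitrary $\mu$, restriction to large balls shows that the lower limit in (1) is at least the right-hand side.

### 2.2 ZaVoQ definitions and main properties

**(a) Moving the input.** For a random codebook, define
$$F(y)=\mathbb E\min_i\|y-C_i\|^2,\qquad F^\sharp(x)=\sup_{y\in\mathbb R^d}\{F(y)-\|y-x\|^2\}.$$

**Theorem 1 (Optimal encoder).** *For any random codebook, the least variance of an encoder unbiased at $x$ is $F^\sharp(x)$, with the convention $\inf\emptyset=\infty$. This value is attained when it is finite. If in addition the supremum is attained at $y$, an optimal encoder almost surely returns a codeword nearest to $y$.*

The proof is in Appendix A.1. The theorem leads to the following procedure.

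> **Algorithm 1: ZaVoQ.** Input: $x$ and a seed.
> 1. Find $y$ maximizing the concave function $F(y)-\|y-x\|^2$. This step does not use the seed.
> 2. Select the codebook given by the seed.
> 3. Send the index of a codeword nearest to $y$, breaking ties as the optimal encoder of Theorem 1 does.

When the seed takes finitely many values, the tie-breaking probabilities solve a linear program.

**(b) The optimum at finite $M$.** Optimizing over the law of the codebook expresses unbiased quantization through ordinary quantization and the Wasserstein distance $W_2$.

**Theorem 2 (Exact formula).** *For all $d,M\geq1$ and every $\mu$ with a finite second moment,*
$$U_M(\mu)=\sup_\nu\{V_M(\nu)-W_2^2(\mu,\nu)\},$$
*where $\nu$ ranges over probability measures with a finite second moment.*

The proof is in Appendix A.2.

**(c) Optimal variance profiles.** By Theorem 1, it suffices to make $F$ small near each input. We do this with a few translates of a nearly optimal periodic set, rescaled locally.

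**Theorem 3 (Pointwise variance).** *Let $\mathcal X$ be a closed cube and $0<\varepsilon\le1/2$.*

*(i) Let $p>0$ be continuous on $\mathcal X$ with $\int_{\mathcal X}p\le1$. For all large $M$, there is an $M$-point compressor, unbiased on $\mathcal X$, with*
$$v(x)\le(1+\varepsilon)J_d\,(Mp(x))^{-2/d}\qquad\text{for all }x\in\mathcal X.\tag{2}$$
*Its seed is uniform on $N\le A\varepsilon^{-2}\ln(1/\varepsilon)$ values, where $N$ is a power of two.*

*(ii) Let $w>0$ be continuous on $\mathcal X$. If, for infinitely many $M$, some $M$-point compressor has $v\le J_dM^{-2/d}w$ on $\mathcal X$, then $\int_{\mathcal X}w^{-d/2}\le1$.*

*(iii) Let $\mathcal X=[0,1]^d$ and $p=1$. For any $M$, a compressor satisfying (2) with a seed uniform on $N$ values has $N\ge\varepsilon^{-1/2}/A$.*

The proof is in Appendix A.3. The number of shared bits thus lies between $(\frac12-o(1))\log_2(1/\varepsilon)$ and $(2+o(1))\log_2(1/\varepsilon)$, independently of $M$.

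**(d) Unbiased versus optimal codebooks.** Let $\mathcal I(\mu)=\int_0^\infty\sqrt{\mu(\|x\|>u)}\,du$. This is finite whenever $\mu$ has a moment of order greater than $2$.

**Theorem 4 (Unbiased Zador theorem).** *Let $\mu$ be any probability measure on $\mathbb R^d$, with $d\ge2$.*

*(i) If $\mathcal I(\mu)=\infty$, then $U_M(\mu)=\infty$ for every $M$.*

*(ii) If $\mathcal I(\mu)<\infty$, then*
$$\lim_{M\to\infty}M^{2/d}U_M(\mu)=J_d\|q\|_{d/(d+2)}<\infty,$$
*and the limit is attained by compressors unbiased at every point of $\mathbb R^d$.*

*For $d=1$, the conclusion of (ii) holds if $\mu$ has a moment of order greater than $2$.*

The proof is in Appendix A.4. Unlike [1, Theorem 3], this result needs no symmetry or unimodality and loses no constant factor.

### 2.3 Related works

**Dual quantization.** Pagès and Wilbertz [12, 13] study unbiased rounding to a deterministic codebook. They prove a formula like (1) with a constant that is at least $J_d$ and equals $2J_1$ for $d=1$. Unbiasedness is confined to the convex hull of the codebook. Theorem 1 extends their linear programming duality to random codebooks.

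**Dithering.** Subtractive dither makes lattice quantization unbiased [16], and nonuniform variants are studied in [2]. Our random translations come from this idea, and the partition into small cubes comes from the classical proof of (1). Lattices are not known to attain $J_d$ in general, so we use periodic sets. Limited shared randomness for one-bit scalar messages is studied in [5].

**Scalar results.** DASHQuant [7] is unbiased and has variance $(\pi\sqrt3/2+o(1))4^{-b}$ at $b$ bits per coordinate, after one randomized Hadamard transform. We borrow its sub-Gaussian comparison for Theorem 5(b). Jiang, Gao and Cai [10] solve the case $d=1$, $M=2$ exactly. A square-root tail integral, analogous to $\mathcal I(\mu)$, already appears in their formula.

**Rotations.** After a Haar rotation, rescaling removes the bias, as in EDEN [15]. Block codebooks in that setting are studied in [3]. With such a rotation, $G_d$ is the constant predicted by (1). Ben-Basat et al. [4] show that three randomized Hadamard transforms reproduce the Gaussian error of a fixed block codebook as $D\to\infty$. Theorem 5(b) uses one transform, is exactly unbiased, and is uniform in $D$. Theorems 1–4 and 5(a) use no rotation.

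## 3 DoZaVoQ algorithm

Let $D=dL$, and write $x=(x^1,\dots,x^L)$ for the buckets of $x\in\mathbb R^D$. A *bucketed compressor* sends $\|g\|$ exactly, as in [1], together with $L$ indices in $\{1,\dots,M\}$. It outputs
$$\|g\|\,(C^1_{I_1},\dots,C^L_{I_L}).$$
The $L$ random codebooks may have any joint law, and the encoder may inspect all of $g$. DoStoVoQ is a bucketed compressor with $M2^P$ messages per bucket.

A *mixed compressor* first applies an orthogonal map of $\mathbb R^D$ determined by the seed, and inverts it after decoding. Let $\omega_M(d,L)$ and $\omega^{\rm mix}_M(d,L)$ be the infima of $\omega$ in A1 over these two classes.

When $L$ is a power of two, our mixing map is
$$y^j=L^{-1/2}\sum_{\ell=1}^LH_{j\ell}\,O_\ell x^\ell,\qquad j=1,\dots,L.\tag{3}$$
Here $H$ is the $\pm1$ Walsh–Hadamard matrix, and the $O_\ell$ are independent Haar matrices in $O(d)$. The map is orthogonal and costs $O(D(d+\log L))$ operations.

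> **Algorithm 2: DoZaVoQ-SGD.** At each iteration, every worker uses a fresh independent seed and fresh private coins.
> 1. The worker normalizes its gradient and, in the mixed version, applies (3).
> 2. It encodes each bucket and sends the $L$ indices and the norm. It uses Algorithm 1, except that the mixed version handles large buckets by Lemma 3 below.
> 3. The server decodes, averages the $K$ estimates and takes a gradient step.

Let $\mathcal W(\mathcal X)$ be the set of continuous $w>0$ on $\mathcal X$ with $\int_{\mathcal X}w^{-d/2}\le1$. Define
$$\kappa_{d,L}=\inf_{w\in\mathcal W([-1,1]^d)}\ \max_{\|x\|=1}\ \sum_{\ell=1}^Lw(x^\ell),\qquad \sigma_d=\frac{2\pi^{d/2}}{\Gamma(d/2)}.$$

**Theorem 5 (Main theorem).** *Fix $d\ge1$.*

*(a) For every $L\ge2$,*
$$\lim_{M\to\infty}M^{2/d}\,\omega_M(d,L)=J_d\,\kappa_{d,L}.$$
*For large $M$, DoZaVoQ comes within a factor $1+\varepsilon$ of this limit using $O_d(\log(1/\varepsilon))$ shared bits for the whole gradient. Moreover,*
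$$\kappa_{d,L}\sim\big(\tfrac12\sigma_d\ln L\big)^{2/d}\qquad\text{as }L\to\infty.$$

*(b) With mixing,*
$$\lim_{M\to\infty}M^{2/d}\sup_{L}\omega^{\rm mix}_M(d,L)=G_d:=\frac{2\pi J_d}{d}\Big(1+\frac2d\Big)^{1+d/2}.$$
*DoZaVoQ with the map (3) satisfies A1 with $\omega=(G_d+o(1))M^{-2/d}$, uniformly over all powers of two $L$.*

The proof is in Appendix A.5.

**Convergence results.** Given the current gradients, the $K$ estimates are independent and satisfy A1. Their average therefore has compression variance at most $\omega K^{-2}\sum_k\|g_k\|^2$. These are the properties through which [1] invokes the DIANA and VR-DIANA guarantees of [9], so those guarantees hold with the new $\omega$.

**Scope.** Optimality in Theorem 5 is for fixed $d$ as $M\to\infty$, within the two classes above. Schemes that decode buckets jointly, for example by entropy coding, lie outside these classes and can have smaller constants.

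## 4 Numerical values

We report no training experiments. The table evaluates $G_d$, the coefficient of $4^{-b}$ at $b=(\log_2M)/d$ bits per coordinate. It uses $J_1=1/12$, $J_2=5/(18\sqrt3)$, the second moments of the $E_8$ and Barnes–Wall lattices, and $J_d\sim d/(2\pi e)$ [6, 8].

| Bucket size $d$ | 1 (also [7]) | 2 | 8 | 16 | $\to\infty$ |
|---|---|---|---|---|---|
| $G_d$ | $2.721$ | $2.015$ | $\le1.375$ | $\le1.239$ | $\to1$ |

## A Proofs

We write $J=J_d$ throughout. Seeds take values in a standard probability space.

### A.1 Proof of Theorem 1

If $F(0)=\infty$, then $F\equiv\infty$ and both quantities are infinite. Otherwise $\sqrt F$ is finite and $1$-Lipschitz.

At a fixed input, an encoder is a probability vector $\lambda=(\lambda_i)_{i\le M}$ depending on the seed. These vectors form a convex subset $\Pi$ of $L^2$, which is compact and metrizable in the weak topology. Define
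$$s(x)=\inf\Big\{\mathbb E\sum_i\lambda_i\|C_i\|^2:\ \mathbb E\sum_i\lambda_iC_i=x\Big\},$$
where only $\lambda\in\Pi$ of finite cost are considered. The function $s$ is convex. It is proper, because nearest-neighbor rules have finite cost.

Suppose that $x_n\to x$ and that $\lambda^n$ is feasible for $x_n$, with costs tending to $\alpha<\infty$. Pass to a subsequence with weak limit $\lambda$. Truncating the $i$th summand to $\{\|C_i\|\le T\}$ and letting $T\to\infty$ shows that $\lambda$ has cost at most $\alpha$. The same truncation changes each mean by at most its cost divided by $T$, so $\lambda$ has mean $x$. Thus $s$ is lower semicontinuous, and its infimum is attained when finite.

The convex conjugate of $s$ satisfies
$$s^*(2y)=\sup_\lambda\mathbb E\sum_i\lambda_i\big(2\langle y,C_i\rangle-\|C_i\|^2\big)=\|y\|^2-F(y).$$
By the Fenchel–Moreau theorem, $s(x)=\|x\|^2+F^\sharp(x)$. This proves the variance formula.

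If $y$ attains the supremum, an optimal encoder has
$$\mathbb E\|Q(x)-y\|^2=F^\sharp(x)+\|y-x\|^2=F(y).$$
Hence $Q(x)$ is almost surely nearest to $y$.

Finally, the optimal pairs $(x,\lambda)$ form a Borel subset of $\mathbb R^d\times\Pi$ with compact sections. Such a set has a Borel selection [11, Theorem 18.18], so the encoder can be chosen measurably in $x$. ∎

### A.2 Proof of Theorem 2

Let $(X,Y)$ be a coupling of $\mu$ and $\nu$. By Theorem 1, an admissible compressor has $v(X)\ge F(Y)-\|Y-X\|^2$ almost surely. Since $\mathbb EF(Y)\ge V_M(\nu)$, the inequality "$\ge$" follows.

For the converse, take a finite $\alpha$ strictly above the supremum. Allow codewords in the one-point compactification of $\mathbb R^d$. The laws $\mathsf P$ of codebooks then form a weakly compact convex set. For a law $\eta$ of $(X,Y)$ with first marginal $\mu$ and finite second moments, put
$$\Phi(\mathsf P,\eta)=\int\big(F_{\mathsf P}(y)-\|y-x\|^2\big)\,d\eta .$$
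By Fatou's lemma, $\Phi$ is lower semicontinuous in $\mathsf P$. On the convex set $\mathcal P_0=\{\mathsf P:F_{\mathsf P}(0)<\infty\}$, it is finite and affine in each argument. If $\nu$ is the second marginal of $\eta$, then
$$\inf_{\mathsf P\in\mathcal P_0}\Phi(\mathsf P,\eta)\le V_M(\nu)-W_2^2(\mu,\nu)<\alpha.\tag{4}$$

Given $\eta_1,\dots,\eta_n$, the convex set $\{(\Phi(\mathsf P,\eta_j))_j:\mathsf P\in\mathcal P_0\}$ meets $(-\infty,\alpha]^n$. Otherwise a separating hyperplane would give a convex combination of the $\eta_j$ violating (4). By compactness, a single $\mathsf P$ satisfies $\Phi(\mathsf P,\eta)\le\alpha$ for all $\eta$. Replace its infinite codewords by $0$, which can only decrease $F$. The resulting $F$ is finite and continuous.

Let $T_n(x)$ maximize $F(y)-\|y-x\|^2$ among $x$ and the first $n$ points of an enumeration of $\mathbb Q^d$. These maxima are nonnegative and increase to $F^\sharp(x)$. Taking $Y=T_n(X)$ and using monotone convergence gives $\int F^\sharp d\mu\le\alpha$. By Theorem 1, $U_M(\mu)\le\alpha$. ∎

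### A.3 Proof of Theorem 3

Two lemmas come first. A nearly optimal codebook has few large holes, and this lets us construct a good periodic set with a short period.

**Lemma 1.** *Let $|\mathcal C|\le n$, $h=n^{-1/d}$ and $e=h^{-2}\int_{[0,1]^d}f_{\mathcal C}-J\ge0$. The set of $y\in[0,1]^d$ with $\mathrm{dist}(y,\mathcal C)>4\sqrt d\,h$ has volume at most $2e$. Adding at most $2en$ codewords makes it empty.*

*Proof.* Tile the cube by cubes of side $a=1/\lfloor1/h\rfloor\in[h,2h]$. Call a tile a hole if its distance to $\mathcal C$ is at least $\sqrt d\,a$. Every point of any other tile is within $4\sqrt d\,h$ of $\mathcal C$.

Let $\theta$ be the total volume of the holes, and add their centers, of which there are at most $\theta n$. On each hole, the squared distance falls from at least $da^2$ to at most $da^2/4$. By the definition of $J$ and the bound $J\le d/12$,
$$J+e-\tfrac34\theta\ \ge\ J(1+\theta)^{-2/d}\ \ge\ J-\tfrac16\theta .$$
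Hence $\theta\le2e$. ∎

**Lemma 2.** *For $0<\varepsilon\le1/2$, there are a set $\Lambda$, periodic under some $a\mathbb Z^d$ with at most $a^d$ points per period, and shifts $u_1,\dots,u_N$ such that*
$$\mathrm{dist}(y,\Lambda)\le A_0,\qquad\frac1N\sum_{j=1}^Nf_{\Lambda+u_j}(y)\le(1+\varepsilon/2)J\qquad\text{for all }y\in\mathbb R^d.$$
*Here $A_0$ depends only on $d$, and $N\le A\varepsilon^{-2}\ln(1/\varepsilon)$ is a power of two.*

*Proof.* Put $r=4\sqrt d$ and $b=r/\delta$, with $\delta\in(0,1)$ chosen below. Take asymptotically optimal $n$-point codebooks for the unit cube, fill their holes by Lemma 1, and dilate by $T=n^{1/d}$. As $T\to\infty$, the resulting sets $\Gamma$ satisfy
$$|\Gamma|\le(1+o(1))T^d,\qquad\int_{[0,T]^d}f_\Gamma\le(J+o(1))T^d,\qquad f_\Gamma\le r^2\text{ on }[0,T]^d.$$

Let $z$ be uniform on $[0,T-b]^d$, and define
$$W=z+[0,b]^d,\quad\Gamma_W=\Gamma\cap(z+[-r,b+r]^d),\quad\rho=\frac{|\Gamma_W|}{b^d},\quad m=\frac1{b^d}\int_Wf_\Gamma .$$
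On $W$ we have $f_{\Gamma_W}=f_\Gamma$. By Fubini's theorem, $\mathbb E\rho\le(1+2\delta)^d+o(1)$ and $\mathbb Em\le J+o(1)$. For large $T$, some window therefore satisfies
$$\frac{2\rho+dm/J}{d+2}\le(1+3\delta)^d.$$
For this window $\rho\le A$, and the weighted AM–GM inequality gives $\rho^{2/d}m\le(1+3\delta)^{d+2}J$. Choose $\delta=\varepsilon/A$ so that the last bound is at most $(1+\varepsilon/4)J$.

Set $\Lambda=\rho^{1/d}(\Gamma_W+b\mathbb Z^d)$. Its period is $a=\rho^{1/d}b\le A/\varepsilon$, with at most $|\Gamma_W|=a^d$ points per period. Its covering radius is at most $r\rho^{1/d}\le A_0$. The mean of $f_\Lambda$ over a period is at most $(1+\varepsilon/4)J$.

The function $f_\Lambda$ is $2A_0$-Lipschitz, with values in $[0,A_0^2]$. Take an $\varepsilon J/(16A_0)$-net of a period with at most $(A/\varepsilon^2)^d$ points. Draw the $u_j$ independently and uniformly in a period. By Hoeffding's inequality and a union bound, some power of two $N\le A\varepsilon^{-2}\ln(1/\varepsilon)$ admits shifts whose average exceeds the mean by at most $\varepsilon J/8$ at every net point. Passing from the net to arbitrary $y$ costs another $\varepsilon J/8$. ∎

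**Proof of (i).** Fix a small $\eta>0$. Partition $\mathcal X$ into finitely many cubes $\Delta$ on which $p\le(1+\eta)p_\Delta$, where $p_\Delta=\inf_\Delta p$. Put
$$t_\Delta=((1-\eta)Mp_\Delta)^{-1/d},\qquad r_\Delta=A_0t_\Delta .$$
For each $\Delta$, the $j$th codebook contains the points of $t_\Delta(\Lambda+u_j)$ within distance $2r_\Delta$ of $\Delta$. Counting periods, its size is at most
$$(1+o(1))(1-\eta)M\sum_\Delta p_\Delta\,\mathrm{vol}(\Delta),$$
which is at most $M$ for large $M$. The seed chooses $j$ uniformly.

Fix $x\in\Delta$. If $\|y-x\|\le r_\Delta$, the point of $t_\Delta(\Lambda+u_j)$ nearest to $y$ is within $r_\Delta$ of $y$, so it belongs to the $j$th codebook. Lemma 2 gives $F(y)\le(1+\varepsilon/2)Jt_\Delta^2$.

If $\|y-x\|>r_\Delta$, let $z\in[x,y]$ be at distance $r_\Delta$ from $x$. Every codebook has a point within $r_\Delta$ of $z$, and hence within $\|y-x\|$ of $y$. Thus $F(y)-\|y-x\|^2\le0\le F(x)$.

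The supremum defining $F^\sharp(x)$ is therefore attained, and
$$F^\sharp(x)\le(1+\varepsilon/2)\Big(\frac{1+\eta}{1-\eta}\Big)^{2/d}J\,(Mp(x))^{-2/d}.$$
Choose $\eta$ small and apply Theorem 1. ∎

**Proof of (ii).** Let $S=\int_{\mathcal X}w^{-d/2}$ and $q=w^{-(d+2)/2}\mathbf 1_{\mathcal X}$. Then $\int wq=S$ and $\|q\|_{d/(d+2)}=S^{1+2/d}$. Integrate the assumed bound against $q$ and apply (1), which is homogeneous in the measure. This gives $S^{1+2/d}\le S$, so $S\le1$. ∎

**Proof of (iii).** Let $h=M^{-1/d}$ and $r=4\sqrt d\,h$. On the cube, $F\le v\le(1+\varepsilon)Jh^2$. If $e_j$ is the quantity of Lemma 1 for the $j$th codebook, then $\sum_je_j\le N\varepsilon J$.

Divide the cube into segments of length $\ell=1/n$ parallel to the first basis vector $\mathbf e$. Let $X$ be uniform on the cube, and let $\mathcal S$ be its segment. A codebook *cuts* $\mathcal S$ if none of its closed Voronoi cells contains $\mathcal S$.

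For a codeword $c$, let $W_c$ be the intersection of its cell with the closed ball of radius $r$ about $c$. This set is convex. If $X\in W_c$ and $\mathcal S$ is cut, then one of $X\pm\ell\mathbf e$ lies outside $W_c$. Such points $X$ occupy volume at most $2\ell(2r)^{d-1}$.

Sum over codewords and codebooks, and use Lemma 1 for points outside all the $W_c$. With $A_1=2(8\sqrt d)^{d-1}$, we obtain
$$\mathbb P(\text{some codebook cuts }\mathcal S)\le2N\varepsilon J+NA_1\ell/h .$$
If $2N\varepsilon J>1/4$, the claim already holds. Otherwise take $n=\lceil4NA_1/h\rceil$. Then $\ell\ge h/(8NA_1)$, and $\mathcal S$ is uncut with probability at least $1/2$.

On an uncut segment parametrized by length $t$, the function $F$ is $t^2$ plus an affine function. Its mean is therefore $\ell^2/6$ below the average of its two endpoint values. It follows that
$$Jh^2\le\int_{[0,1]^d}F\le(1+\varepsilon)Jh^2-\ell^2/12 .$$
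Hence $N^2\ge1/(768A_1^2J\varepsilon)$. ∎

### A.4 Proof of Theorem 4

Put $\tau=\max(1,2/d)$ and $S_k=\{x:2^{k-1}<\|x\|\le2^k\}$. The next lemma serves infinitely many shells with finitely many codewords.

**Lemma 3.** *Let $b_k\in(0,1]$, for $k>k_0$, be summable. For each $M$, there is a compressor with at most $2^d(M\sum_kb_k+1)+1$ codewords that is unbiased for $\|x\|>2^{k_0}$ and satisfies*
$$M^{2/d}v(x)\le4d\,4^kb_k^{-\tau}\qquad\text{on }S_k.$$

*Proof.* Put $m_k=Mb_k$. If $m_k\ge1$, include the grid on $[-2^k,2^k]^d$ with $\lfloor m_k^{1/d}\rfloor$ intervals per axis. It has at most $2^dm_k$ points. Unbiased rounding of each coordinate has total variance at most $4d\,4^km_k^{-2/d}$.

For the remaining $k$, place half-open intervals of lengths $m_k$ end to end. Draw a shared uniform $\xi\in[0,1)$, and call $k$ active if its interval meets $\xi+\mathbb Z$. This has probability $m_k$. The number of active indices is at most the total length plus one.

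Include the origin and, for each active $k$, the vertices of $[-2^k/m_k,2^k/m_k]^d$. Given $x\in S_k$, round $x/m_k$ without bias to these vertices if $k$ is active, and output $0$ otherwise. The mean is $x$, and the second moment is $d\,4^k/m_k$. Finally, $M^{2/d}/m_k\le b_k^{-\tau}$. This follows from $M\ge1$ when $d\ge2$, and from $Mb_k<1$ when $d=1$. ∎

**Lemma 4.** *If $\mu$ has mass at most one on a closed cube $\mathcal X$, then $\inf_{w\in\mathcal W(\mathcal X)}\int w\,d\mu\le\|q\|_{d/(d+2)}$.*

*Proof.* Let $S=\int q^{d/(d+2)}<\infty$. Clip $q^{-2/(d+2)}$ to $[1/n,n]$, and give it the value $1/n$ on a null set carrying the singular part of $\mu$. The resulting function $w_n$ satisfies
$$\int w_n\,d\mu\le S+\frac1n,\qquad\int_{\mathcal X}w_n^{-d/2}\le S+n^{-d/2}\,\mathrm{vol}(\mathcal X).$$
Apply Lusin's theorem to the sum of $\mu$ and Lebesgue measure. It gives a continuous $w$ with values in $[1/n,n]$ for which both integrals change arbitrarily little. Multiplying $w$ by $(\int w^{-d/2})^{2/d}$ puts it in $\mathcal W(\mathcal X)$. Letting $n\to\infty$ gives the bound $S^{1+2/d}$. ∎

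**Proof of (ii).** The lower bound follows from $U_M\ge V_M$ and the remark after (1).

For the upper bound, let $a_k=4^k\mu(S_k)$ and $\beta=1/(1+\tau)$. Then $\sum_{k\ge1}a_k^\beta<\infty$. For $d\ge2$, this follows from
$$\sqrt{a_k}\le4\int_{2^{k-2}}^{2^{k-1}}\sqrt{\mu(\|x\|>u)}\,du .$$
For $d=1$, the moment assumption makes $a_k$ decay geometrically.

Set $b_k=a_k^\beta+2^{-k}$, so that $a_kb_k^{-\tau}\le a_k^\beta\le b_k$. Given $\varepsilon\in(0,1/2]$, choose $k_0$ with $2^d\sum_{k>k_0}b_k\le\varepsilon/2$. Put $R=2^{k_0}$ and $\mathcal X=[-R,R]^d$.

For $\|x\|>R$, use Lemma 3, which needs at most $\varepsilon M$ codewords when $M$ is large. For $\|x\|\le R$, use Theorem 3(i) with $\lfloor(1-\varepsilon)M\rfloor$ codewords and $p=w^{-d/2}$, where $w$ comes from Lemma 4 applied to $\mu|_{\mathcal X}$. The union of the two codebooks gives an $M$-point compressor that is unbiased on $\mathbb R^d$, with
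$$\limsup_{M\to\infty}M^{2/d}\!\int v\,d\mu\le\frac{1+\varepsilon}{(1-\varepsilon)^{2/d}}J\big(\|q\mathbf 1_{\mathcal X}\|_{d/(d+2)}+\varepsilon\big)+4d\varepsilon .$$
This is finite, so the lower bound shows that $\|q\|_{d/(d+2)}<\infty$. Let $\varepsilon\to0$ along a diagonal sequence. ∎

**Proof of (i).** If $\mu$ has infinite second moment, then already $V_M(\mu)=\infty$. Assume that its second moment is finite, and fix an admissible compressor. Define
$$G(r)=\mathbb E\sum_i\|C_i\|\mathbf 1\{\|C_i\|\le r\},\qquad t(u)=\inf\{r\ge0:G(r)\ge u\}\quad(u>0).$$
On the set where it is finite, $t$ sends Lebesgue measure to $dG$. Thus
$$\int_0^\infty\frac{du}{t(u)}=\int_{(0,\infty)}\frac{dG(r)}r\le M .$$

If $Q$ is unbiased at $x$, then $\mathbb E\|Q(x)\|\ge\|x\|$. Also $\mathbb E[\|Q(x)\|;\|Q(x)\|\le r]\le G(r)$. Therefore
$$\mathbb E\|Q(x)\|^2=\int_0^\infty\mathbb E\big[\|Q(x)\|;\|Q(x)\|>r\big]dr\ge\int_0^\infty(\|x\|-G(r))_+\,dr=\int_0^{\|x\|}t(u)\,du .$$
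Integrating against $\mu$ and applying Cauchy–Schwarz gives
$$\int\big(v(x)+\|x\|^2\big)d\mu\ \ge\ \int_0^\infty t(u)\,\mu(\|x\|>u)\,du\ \ge\ \frac{\mathcal I(\mu)^2}M=\infty.\qquad∎$$

### A.5 Proof of Theorem 5

Write $\mathcal W=\mathcal W([-1,1]^d)$.

**1. Upper bound in (a).** Choose $w\in\mathcal W$, and apply Theorem 3(i) with $p=w^{-d/2}$ to each bucket of $x=g/\|g\|$. Squared errors add across buckets, so one seed can serve all of them. The compressor is unbiased, and its relative variance is at most
$$(1+\varepsilon)JM^{-2/d}\max_{\|x\|=1}\sum_\ell w(x^\ell).$$
Taking $w$ nearly optimal proves the upper bound and the claim about shared bits. Here $\kappa_{d,L}>0$, because for $L\ge2$ the maximum dominates $w$ on the unit ball.

**2. Lower bound in (a).** Let $\pi$ be a probability measure on the unit sphere of $\mathbb R^D$, and let $\mu_\pi$ be the average of its $L$ bucket marginals. Draw an input from $\pi$ and permute its buckets uniformly at random. Each bucket then has law $\mu_\pi$. Conditioning on the seed gives $\omega_M(d,L)\ge LV_M(\mu_\pi)$. By (1) and Lemma 4,
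$$\liminf_{M\to\infty}M^{2/d}\omega_M(d,L)\ge J\sup_\pi\inf_{w\in\mathcal W}\int\sum_\ell w(x^\ell)\,d\pi .$$
The set $\mathcal W$ is convex, and the measures $\pi$ form a weakly compact convex set. The integral is affine and continuous in each argument, using the uniform norm for $w$. Sion's minimax theorem [14] therefore exchanges the supremum and infimum. The right-hand side equals $J\kappa_{d,L}$.

**3. Growth of $\kappa_{d,L}$.** Let $a=1/(L\ln L)$. Splitting the radial integral at $\sqrt a$ gives
$$\int_{[-1,1]^d}(\|z\|^2+a)^{-d/2}dz\le S:=\sigma_d\Big(\frac1d+\frac12\ln\frac da\Big).$$
Hence $w(z)=S^{2/d}(\|z\|^2+a)$ belongs to $\mathcal W$, and
$$\kappa_{d,L}\le S^{2/d}(1+La)=(1+o(1))\big(\tfrac12\sigma_d\ln L\big)^{2/d}.$$

Conversely, let $w\in\mathcal W$ and $m=\max_{\|x\|=1}\sum_\ell w(x^\ell)$. For $\sqrt{2/L}\le\|z\|\le1$, put $z$ in $\lfloor\|z\|^{-2}\rfloor\le L-1$ buckets, and use one more bucket to complete a unit vector. This shows that $1/w(z)\ge(\|z\|^{-2}-1)/m$. Since $\int w^{-d/2}\le1$,
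$$m^{d/2}\ge\sigma_d\int_{\sqrt{2/L}}^1(1-r^2)^{d/2}\frac{dr}r\ge\tfrac12\sigma_d\ln L-A .$$

**4. Upper bound in (b).** Let $x=\sqrt D\,g/\|g\|$ and define $y$ by (3). If $\theta$ is uniform on the unit sphere of $\mathbb R^n$, then
$$\mathbb E\theta_1^{2k}=\frac{(2k-1)!!}{n(n+2)\cdots(n+2k-2)}\le\frac{(2k-1)!!}{n^k},$$
and so $\mathbb Ee^{\langle t,\theta\rangle}\le e^{\|t\|^2/(2n)}$. Independence of the $O_\ell$ yields
$$\mathbb Ee^{\langle t,y^j\rangle}\le\exp\Big(\frac{\|t\|^2\sum_\ell\|x^\ell\|^2}{2dL}\Big)=e^{\|t\|^2/2}.$$
If $L$ is not a power of two, use a Haar rotation of $\mathbb R^D$, which gives the same bound by taking $n=D$.

Let $\zeta\sim\gamma=\mathcal N(0,I_d)$ be independent of $y$. Then
$$\mathbb Ee^{\|y^j\|^2/(d+2)}=\mathbb Ee^{\sqrt{2/(d+2)}\,\langle\zeta,y^j\rangle}\le\mathbb Ee^{\|\zeta\|^2/(d+2)}=(1+2/d)^{d/2}.\tag{5}$$
Let $p$ be the density of $\mathcal N(0,(1+2/d)I_d)$. Since $p(z)^{-2/d}=2\pi(1+2/d)e^{\|z\|^2/(d+2)}$, inequality (5) gives $J\,\mathbb E\,p(y^j)^{-2/d}\le dG_d$.

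Fix $\varepsilon$ and $R=2^{k_0}\ge2^{d+1}/\varepsilon$. On $\|z\|\le R$, use Theorem 3(i) with this $p$ and $\lfloor(1-\varepsilon)M\rfloor$ codewords. Outside, use Lemma 3 with $b_k=2^{-k}$. For large $M$, the latter needs at most $\varepsilon M$ codewords and has $M^{2/d}v(z)\le64d\|z\|^4$. Take the quantizer's seed independent of the rotation.

By (5), $\mathbb E[\|y^j\|^4;\|y^j\|>R]\le A/R^2$. The estimate is unbiased conditionally on the rotation, and its relative variance is
$$\frac1D\sum_{j=1}^L\mathbb E\,v(y^j)\le\Big(\frac{1+\varepsilon}{(1-\varepsilon)^{2/d}}G_d+A\varepsilon^2\Big)M^{-2/d}.$$
The threshold on $M$ depends only on $d$ and $\varepsilon$. This proves the uniform upper bound.

**5. Lower bound in (b).** Let $Z\sim\mathcal N(0,I_D)$ be independent of the seed, and use the input $X=\sqrt D\,Z/\|Z\|$. Given the seed, the rotated input has the same law as $X$. Hence $\omega_M^{\rm mix}(d,L)\ge V_M(\mu_D)/d$, where $\mu_D$ is the law of $X^1$. Moreover,
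$$W_2^2(\mu_D,\gamma)\le\frac1L\mathbb E\big(\|Z\|-\sqrt D\big)^2\le\frac{\mathbb E(\|Z\|^2-D)^2}{LD}=\frac2L .$$
By Minkowski's inequality, $\sqrt{V_M}$ is $1$-Lipschitz for $W_2$. Letting $L\to\infty$ gives
$$\sup_L\omega_M^{\rm mix}(d,L)\ge V_M(\gamma)/d.$$
The density $q$ of $\gamma$ has $\|q\|_{d/(d+2)}=2\pi(1+2/d)^{1+d/2}$. By (1), the right-hand side is $(G_d+o(1))M^{-2/d}$. ∎
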